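\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\sC}{\mathsf C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\pa}{\textsc{pa}}

\title{Efficient Estimation from One Snapshot in Concave Preferential Attachment Graphs with Two Edges per Node}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study preferential attachment graphs in which each node brings $m$ edges and only the final, unlabelled graph is observed. The attachment function $f$ ranges over a smooth parametric family of non-decreasing, concave, strictly sublinear functions with $f(j)/j$ non-increasing. For $m=2$, as well as for trees, we prove that the experiment is locally asymptotically normal. Under identifiability and non-degeneracy, the maximum likelihood estimator is asymptotically normal and efficient. For $m\ge3$ the same holds under an additional condition, for which $f(2m)/f(m)<m/(m-1)$ is sufficient. We also determine the directions in which hiding the history loses information. The proof rests on a central limit theorem for the posterior distribution of the order of arrival.
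\end{abstract}

\section{Introduction}

Since the work of Barab\'asi and Albert \cite{BA}, \emph{preferential attachment} (\pa) has been a standard explanation for the degrees seen in growing networks. The strength of the preference is described by a function of the degree, and one would like to learn this function from data. Often the data consist of a single \emph{snapshot}, with no record of the order in which the nodes arrived.

We work with the following model. Fix an integer $m\ge1$ and a \emph{\pa\ function} $f:\{m,m+1,\dots\}\to(0,\infty)$. The initial graph $G_0$, called the \emph{seed}, is the complete graph on $m+2$ nodes. Given $G_t$, a new node $v_{t+1}$ is joined to $m$ distinct nodes of $G_t$, its \emph{parents}. The set $\{w_1,\dots,w_m\}$ is chosen with probability proportional to
\[
f(\deg w_1)\cdots f(\deg w_m).
\]
Thus the node makes $m$ independent preferential choices, conditioned to be distinct, as in the conditional model of \cite{BBCS}. We observe $G_n$ as an undirected graph whose labels have been permuted at random. For $m=1$ the graph consists of trees hanging from the seed. For $m\ge2$ the number of independent cycles is of order $n$.

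For trees, Gao, van der Vaart, Castro and van der Hofstad \cite{GVCH} showed that a sublinear $f$ can be estimated consistently from the degrees in a snapshot. They used the branching process embedding of \cite{RTV}, and their first open problem is the case $m\ge2$, in which that embedding is not available. For affine $f$ an as\-ymp\-to\-ti\-cal\-ly normal estimator is given in \cite{GV17}; with $m$ fixed this case is special, because the degrees are sufficient. For parametric non-affine $f$ and $m=1$, Gao and van der Vaart \cite{GV21} proved asymptotic normality of the maximum likelihood estimator based on the whole history. They also proposed a pseudo-likelihood estimator based on the final degrees, and verified its asymptotic normality for eventually constant $f$. A further degree-based method appears in \cite{PSS}. The likelihood of the snapshot itself, a sum over all histories, has been approximated by Monte Carlo methods for various growth models \cite{WBHS,CSY}. We know of no asymptotic theory for this likelihood when $f$ is not affine, nor of a sharp lower bound for estimators based on a snapshot.

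This paper provides both, for smooth parametric families of concave, strictly sublinear functions (conditions (A1) and (A3) below). The results cover all such families when $m\le2$. When $m\ge3$ they require that the smallest preference be not too small (condition (A2)). We show that the Fisher information per node in a snapshot converges and that the experiment is locally asymptotically normal. In identifiable, non-degenerate families the maximum likelihood estimator attains the resulting bound. Its rate is the same as with the history. Its asymptotic variance is larger, except for one special perturbation of $f$.

Local asymptotic normality does not automatically survive the loss of part of the data \cite{LY}. For hidden Markov models it follows from the forgetting properties of a one-dimensional chain \cite{BR}. Here the hidden variables are the arrival times, and they interact along a sparse graph whose balls have boundaries as large as their interiors. Hence the graph cannot be cut into nearly independent blocks. Moreover, the normalization of the attachment probabilities couples all arrival times, and this coupling is felt exactly at the scale $\sqrt n$.

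Our main tool is log-concavity. In suitable coordinates, the posterior distribution of the ages of the nodes is a mean-field perturbation of a strongly log-concave, positively associated measure. This builds on order polytopes \cite{Stanley}, on the convex extension of submodular functions \cite{Lovasz}, and on the description of \pa\ histories as linear extensions in \cite{LMS}. We analyze this measure through the covariance representation of Helffer and Sj\"ostrand \cite{HS}, which was applied to gradient fields in \cite{NS}, and through Stein's method in the style of \cite{Chatterjee}. The order constraints are smoothed by observing the ages in Gaussian noise, as in stochastic localization \cite{Eldan}.

Section~\ref{sec:main} introduces the estimator and states the results. Section~\ref{sec:graph} collects properties of the growing graph, and Section~\ref{sec:lc} studies the log-concave measure. The central limit theorem for the posterior is proved in Section~\ref{sec:clt}, and the main theorem in Section~\ref{sec:eff}. We close with some open problems.

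\section{Construction of the Estimator and Main Result}
\label{sec:main}

We say that a node of degree $m+k$ has \emph{type} $k$. Let $N_k(t)$ be the number of nodes of type $k$ in $G_t$. We assume the following.
\begin{itemize}
\item[(A1)] $f$ is non-decreasing and concave, $f(j)/j$ is non-increasing, and $f(j)\le Cj^\beta$ for some $C$ and $\beta<1$.
\end{itemize}
Since $f$ matters only up to scale, we put $r_k=f(m+k)/\lambda$ and
\[
p_k=\frac1{1+r_k}\prod_{j<k}\frac{r_j}{1+r_j},\qquad k\ge0.
\]
Here $\lambda>0$ is the unique number for which $\sum_k r_kp_k=m$. As $r_kp_k=\sum_{j>k}p_j$, the distribution $p$ has mean $m$. Our second condition is
\begin{itemize}
\item[(A2)] $r_0>m-1$.
\end{itemize}
Under (A1) we have $m=\sum r_kp_k<(r_0/m)\sum(m+k)p_k=2r_0$. Hence \emph{(A2) holds automatically for $m\le2$}. By Jensen's inequality $m\le r_m$, so for every $m$ it holds if $f(2m)/f(m)<m/(m-1)$.

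Let $A$ be a set of non-seed nodes that contains the non-seed parents of its members. Give each node of the graph induced by $A$ and the seed the weight $r_k$, where $k$ is its type in that graph. Let $e_j(A)$ be the $j$th elementary symmetric function of these weights. For a sequence $h=(h_k)$, let $S_h(A)$ be the sum of $h_k$ over the same nodes. We abbreviate $A[t]=\{v_1,\dots,v_t\}$ and $S_h(t)=S_h(A[t])$, and call $h$ \emph{centred} if $p(h):=\sum p_kh_k=0$.

\begin{lemma}\label{lem:post}
The snapshot determines the seed and the parents of all other nodes. Given the snapshot, the order of arrival ranges over the orders in which each node comes after its parents, with probabilities proportional to $\prod_{t=1}^n1/e_m(A[t])$.
\end{lemma}

\begin{proof}
A node of degree $m$ is not in the seed and has no children, so its neighbours are its parents. Delete it and repeat. Such a node exists until only the seed is left, because the youngest remaining node qualifies. The probability of a history is the product of the weights of the chosen nodes, divided by $\prod_{t<n}e_m(A[t])$. The numerator depends only on the final degrees, and $e_m(A[0])$ and $e_m(A[n])$ do not depend on the order.
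\end{proof}

Now let $\{f_\theta:\theta\in\Theta\}$ be a family indexed by a compact box $\Theta\subset\R^d$.
\begin{itemize}
\item[(A3)] All $f_\theta$ satisfy (A1) with the same $C$ and $\beta$. The maps $\theta\mapsto\log f_\theta(j)$ are three times continuously differentiable, with derivatives bounded by a fixed power of $\log(j+2)$.
\end{itemize}
Up to a factor free of $\theta$, the likelihood of the snapshot is
\[
L_n(\theta)=r_0^{-m-2}\prod_kr_k^{N_{>k}(n)}\sum_{\text{orders}}\ \prod_{t=0}^{n-1}\frac1{e_m(A[t])},
\]
where $r$ and $e_m$ are computed from $f_\theta$. Let $\hat\theta_n$ be a maximizer of $L_n$.

Fix an interior point $\theta_0$ as the true parameter, and let $r$ and $p$ refer to it. Let $s_k$ be the gradient of $\log f_\theta(m+k)$ at $\theta_0$, shifted by a constant vector so that $(r_ks_k)$ is centred. Set
\[
J=\sum_kr_kp_k\,s_ks_k^T,\qquad M_n(h)=\sum_{t=1}^n\frac{S_h(t)}t .
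\]
The matrix $J$ is the information per node in the whole history. We shall see that the score of the history is, to first order,
\begin{equation}\label{eq:score}
\sum_ks_kN_{>k}(n)-M_n(rs).
\end{equation}
The first term is observed, but the second depends on the order of arrival. The estimators of \cite{GVCH,GV21} in effect replace it by $S_{rs}(n)$. The likelihood replaces it by its conditional expectation given the whole graph.

\begin{theorem}\label{thm:main}
Assume (A3), and if $m\ge3$ assume also that $f_{\theta_0}$ satisfies (A2). Let $\Delta_n=n^{-1/2}\nabla\log L_n(\theta_0)$. There is a deterministic matrix $I$, with $0\le I\le J$, for which the following hold under $\theta_0$.
\begin{enumerate}
\item[(i)] $\E\Delta_n\Delta_n^T\to I$ and $\Delta_n\xrightarrow{d}N(0,I)$. For every bounded sequence $u_n$,
\[
\log\frac{L_n(\theta_0+u_n/\sqrt n)}{L_n(\theta_0)}=u_n^T\Delta_n-\tfrac12u_n^TIu_n+o_P(1).
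\]
\item[(ii)] $u^TIu>0$ whenever $u^TJu>0$. Furthermore, $u^TIu=u^TJu$ if and only if $j\mapsto u^T\nabla f_{\theta_0}(j)$ is a linear combination of $f_{\theta_0}$ and $j\mapsto j-2m$.
\item[(iii)] If $J$ is nonsingular and no $f_\theta$ with $\theta\ne\theta_0$ is proportional to $f_{\theta_0}$, then
\[
\sqrt n(\hat\theta_n-\theta_0)=I^{-1}\Delta_n+o_P(1)\xrightarrow{d}N(0,I^{-1}),
\qquad 2\log\frac{L_n(\hat\theta_n)}{L_n(\theta_0)}\xrightarrow{d}\chi^2_d.
\]
\end{enumerate}
\end{theorem}

By (i), the convolution and local asymptotic minimax theorems apply to all estimators based on the snapshot \cite{IH,vdV}. By (iii), $\hat\theta_n$ attains their bounds. The last assertion yields confidence regions that do not require the value of $I$.

\begin{example}
Let $m=2$ and $f_\beta(j)=j^\beta$, with $\beta$ in a compact subinterval of $[0,1)$. All conditions hold at every interior point. The exponent is estimated efficiently at rate $\sqrt n$, and $0<I<J$. For $m\ge3$ the same is true at points with $2^\beta<m/(m-1)$.
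\end{example}

The theorem follows from a result on the unobserved term in \eqref{eq:score}.

\begin{theorem}\label{thm:clt}
Assume (A1) and (A2), and let $h$ be centred and of polynomial growth. There is a deterministic $V(h)<\infty$ such that, given the snapshot, the law of
\[
n^{-1/2}\bigl(M_n(h)-\E[M_n(h)\mid G_n]\bigr)
\]
converges weakly to $N(0,V(h))$, in probability. Moreover, $V(h)=0$ if and only if $h$ is affine.
\end{theorem}

Below, $C$ denotes a constant that may change from line to line. We write $\|\cdot\|_q$ for the $L^q$-norm of a random variable, and $|\cdot|_1$, $|\cdot|$, $|\cdot|_\infty$ for the $\ell^1$-, Euclidean and maximum norms of a vector. Conditioning on $G_n$ always means conditioning on the snapshot.

\section{The growing graph}
\label{sec:graph}

This section uses only (A1).

\subsection{Fluctuations of the degrees}

Write $S=S_r$ and $X=S_{r-m}$. Let $\epsilon_t$ be the largest weight in $G_t$, divided by $t$. We have $mt/2\le S(t)\le Ct$ and $e_m(A[t])\ge t^m/C$. Also $j!\,e_j(A[t])=S(t)^j(1+O(\epsilon_t))$ for $j\le m$. Consequently a given node of type $k$ is a parent of $v_{t+1}$ with conditional probability
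\begin{equation}\label{eq:hit}
\frac{mr_k}{S(t)}\bigl(1+O(\epsilon_t)\bigr)\le\frac{Cr_k}t .
\end{equation}

\begin{lemma}\label{lem:deg}
Let $a,q\ge2$. Then $\|\sum_k(1+k)^aN_k(t)\|_q\le Ct$ and $\|\epsilon_t\|_q\le Ct^{-9/10}$. If $h$ is centred and $|h_k|\le(1+k)^a$, then
\[
\|S_h(t)\|_q\le C\sqrt t,\qquad \|S_h(t')-S_h(t)\|_q\le C\sqrt{t'-t}\quad(t\le t'\le2t).
\]
Under (A3) the constants can be chosen uniformly in $\theta$.
\end{lemma}

In particular, the empirical estimator $N_{>k}(n)/N_k(n)$ of \cite{GVCH} is $\sqrt n$-consistent for $r_k$, for every $m$.

\begin{proof}
Let $U_t=\sum(1+k)^aN_k(t)$. By \eqref{eq:hit} and $r_k=o(k)$, its expected increment is at most $\E U_t/(2t)+C$. Thus $\E U_t\le Ct$ for every $a$. This implies the first two bounds, and shows that the types of the parents of $v_{t+1}$ have bounded moments of all orders.

\emph{The linear drift.} Let $Lh(k)=r_k(h_{k+1}-h_k)$ generate the pure birth process $(\xi_s)$, with semigroup $P_s$. Then $p=\int_0^\infty e^{-s}P_s(0,\cdot)\,ds$, whence $p(Lh)=p(h)-h_0$. Since $r_k=o(k)$, we have $\E_k(1+\xi_s)^a\le C_\varepsilon e^{\varepsilon s}(1+k)^a$ for every $\varepsilon>0$. Put $\cA h=Lh+(h_0-p(h))r/m$, which is always centred. For centred $h$, \eqref{eq:hit} gives
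\begin{equation}\label{eq:drift}
\E[S_h(t+1)-S_h(t)\mid\text{past}]=\frac m{S(t)}S_{\cA h}(t)+R_t,\qquad\|R_t\|_q\le Ct^{-9/10}.
\end{equation}
Let $\psi(s)=p(P_sr)$, so that $\psi(0)=m$ and $\psi'(s)=\psi(s)-P_sr(0)$. The equation $\partial_sh^{(s)}=\cA h^{(s)}$ with $h^{(0)}=h$ is solved by
\[
h^{(s)}=P_sh+\frac1m\int_0^sz(s')P_{s-s'}r\,ds',\qquad z(s)+\frac{(\psi'*z)(s)}m=P_sh(0)-p(P_sh).
\]
The characteristic function of this Volterra equation is $w\hat\psi(w)/m$, where $\hat\psi$ is the Laplace transform. We claim that it has no zero with $\operatorname{Re}w\ge1/2$.

Let $\gamma_k=r_k/(m+k)$. By the Feynman--Kac formula,
\[
\frac{\E_k(m+\xi_s)}{m+k}=\E_k\exp\int_0^s\gamma_{\xi^*_{s'}}\,ds',
\]
where $\xi^*$ is the birth process with rates $r_k+\gamma_k$. The right side is non-increasing in $k$, because $\gamma_k$ is and birth processes are stochastically monotone. Therefore
\[
\int_0^\infty e^{-s}P_sr(k)\,ds\le r_k\int_0^\infty e^{-s}\frac{\E_k(m+\xi_s)}{m+k}\,ds\le r_k\sum_jp_j\frac{m+j}m=2r_k.
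\]
Averaging over $k=\xi_s$ gives $\psi(s)\le2P_sr(0)$, that is, $\psi'\le\psi/2$. So for $x\ge1/2$ the function $e^{-xs}\psi(s)$ decreases from $m$ to $0$, and for $u\neq0$,
\[
u\operatorname{Im}\hat\psi(x+iu)=\int_0^\infty(1-\cos us)\,\bigl(e^{-xs}\psi(s)\bigr)'\,ds<0 .
\]
As $\hat\psi(x)>0$, the claim follows.

The characteristic function tends to $1$ at infinity, so it has no zero in some half-plane $\operatorname{Re}w\ge\alpha_0$ with $1/4<\alpha_0<1/2$. By the Paley--Wiener theorem \cite[Chapter~2]{GLS}, the resolvent kernel then lies in $L^1(e^{-\alpha_0s}ds)$. Hence $|h_k^{(s)}|\le Ce^{\alpha_0s}(1+k)^a$. Under (A3) the kernel $\psi'$ is continuous in $\theta$ in this convolution algebra. Continuity of inversion and compactness make the bound uniform.

\emph{A Lyapunov function.} Fix $\alpha\in(\alpha_0,1/2)$. Regard $\Xi_t(s)=S_{h^{(s)}}(t)$ as an element of the Hilbert space with norm $|\Xi|^2=\int_0^\infty e^{-2\alpha s}(\Xi^2+\Xi'^2)\,ds$. Then $|S_h(t)|\le C|\Xi_t|$, and partial integration gives $\langle\Xi_t,\Xi_t'\rangle\le\alpha|\Xi_t|^2$.

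By \eqref{eq:drift}, the drift of $\Xi_t$ is $m\Xi_t'/S(t)$, up to $O(t^{-9/10})$ in $L^q$. The increments of $\Xi_t$, and also $\Xi_t'/t$, are bounded in every $L^q$. For Hilbert-valued variables with $\E[D\mid U]=0$ we have $\|U+D\|_q^2\le\|U\|_q^2+C_q\|D\|_q^2$ (see \cite{Pinelis}). It follows that
\[
\|\Xi_{t+1}\|_q^2\le(1+t^{-9/5})\,\bigl\||\Xi_t|^2(1+2\alpha m/S(t))\bigr\|_{q/2}+C.
\]
Using $m/S(t)\le2/t$ we first obtain $\|\Xi_t\|_q\le Ct^{2\alpha}$ for all $q$. Apply this to $h=r-m$. Since $2\alpha<1$, it shows that $m/S(t)\le(1+\varepsilon)/t$ outside an event whose probability decays faster than any power of $t$. Choose $\varepsilon$ with $2\alpha(1+\varepsilon)<1$. The recursion now yields $\|\Xi_t\|_q^2\le Ct$.

Finally, the drift in \eqref{eq:drift} is now known to be $O(t^{-1/2})$ in $L^q$. Burkholder's inequality gives the bound on increments.
\end{proof}

\subsection{Local structure}

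A \emph{marking} assigns a vector to each node of $G_n$. We call a sequence of random markings \emph{convergent} if, for every $\ell$, the empirical distribution of the marked balls of radius $\ell$ converges weakly, in probability, to a deterministic limit. Here the edges carry their directions, and the seed is marked arbitrarily. A \emph{local} function is a function of a ball of fixed radius.

By Lemma~\ref{lem:deg} the degrees are uniformly integrable, so the $\ell$-neighbourhood of any set of $o(n)$ nodes has $o_P(n)$ nodes. We use three standard closure properties. A convergent marking stays convergent if independent identically distributed marks are added, or if a continuous local function is applied at every node. Also, a marking $W$ is convergent if there are convergent markings $W^\varepsilon$ with $\limsup_n n^{-1}\E\sum_v(|W_v-W_v^\varepsilon|\wedge1)\to0$ as $\varepsilon\to0$.

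\begin{lemma}\label{lem:local}
The marking $v_t\mapsto\log(n/t)$ is convergent. In the limit, the mark of the root is standard exponential and all marks are distinct. The types that the parents of the root had on its arrival are independent with law $(r_kp_k/m)$.
\end{lemma}

\begin{proof}
Number the $m$ outgoing edges of each node at random. Record, for each node in the $\ell$-ball around a uniform node, its mark and the marks of all its children. These data are tight, so we may restrict attention to patterns of bounded size with arrival times at least $\varepsilon n$. With probability tending to one, $|S(t)/(mt)-1|+\epsilon_t\le n^{-1/4}$ for all $t\in[\varepsilon n,n]$.

On this event a given numbered edge of $v_{t+1}$ goes to a given node of type $k$ with probability $(1+o(1))r_k/(mt)$, and these factors multiply over its edges. A bounded set of nodes of total weight $w$ is avoided with probability $1-(1+o(1))w/t$. By successive conditioning and summation over arrival times, patterns containing a cycle have probability $o(1)$. A pattern whose ball is a tree $H$ has, in any subsequential limit, density at most
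\[
\prod_{v\in H}e^{-a_v}\ell_v\prod_{u\to v\text{ in }H}\frac{e^{a_u}}m .
\]
Here $a_v$ is the mark of $v$, and $\ell_v$ is the density for $\xi$ to jump in $[0,a_v]$ exactly at the times $a_v-a_u$, with $u$ a child of $v$.

This bound has total mass one, as we see by integrating out the outermost nodes. A child contributes $m\cdot m^{-1}=1$. A parent of a node $u$ contributes
\[
\frac{e^{a_u}}m\int_{a_u}^\infty e^{-a}P_{a-a_u}r(0)\,da=\sum_k\frac{r_kp_k}m=1 .
\]
Hence the bound is the limit law, and it has the stated properties. For two independent uniform nodes the same argument gives the product law. This implies convergence in probability.
\end{proof}

The \emph{height} $\hgt(v)$ is the length of the longest chain of successive children starting from $v$. Two non-seed nodes are \emph{related} if they are adjacent or have a common parent.

\begin{lemma}\label{lem:rare}
(i) The expected fraction of non-seed nodes of height at least $H$ is at most $Ce^{-H/C}$.

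(ii) Let $D\ge1$ and $\delta<1/2$. Consider the event that all degrees within distance $6$ of $v_t$ are at most $D$, and that $v_t$ lies in a set of four nodes that is connected under the relation and has arrival times within $\delta t$ of $t$. For $t\ge1/\delta$ its probability is at most $CD^6\delta^3$.
\end{lemma}

\begin{proof}
(i) Sum $2^l(1+k)$ over all chains starting from $v_t$, where $l$ is the length of the chain and $k$ the current type of its last node. By \eqref{eq:hit} the mean of this sum grows by a factor at most $1+C/t'$ in step $t'$. So $\mathbb P(\hgt(v_t)\ge H)\le1\wedge2^{-H}(n/t)^C$. Now average over $t$.

(ii) The four nodes and some $j\le3$ further parents span a tree with $3+j$ edges, each created by one of the four. There are at most $C(\delta t)^3t^j$ choices, each of probability at most $(CD/t)^{3+j}$.
\end{proof}

\section{Borrowing strength from log-concavity}
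\label{sec:lc}

From now on we assume (A1) and (A2), and put $c=r_0-m+1\in(0,1]$ and $\kappa=(m-1)/m$.

\subsection{Continuous ages}

Let $\Psi(A)=m!\,e_m(A)/(m^m|A|^{m-1})$ and $\Psi(\emptyset)=0$. Take independent standard exponential variables $E_j$, and define the \emph{age} of $v_t$ as
\[
a_{v_t}=\sum_{j=t}^nE_j/\Psi(A[j]).
\]
We have $\Psi(A[t])\ge t/C$ and $\|\Psi(A[t])/t-1\|_q\le Ct^{-1/2}$. Hence $\|a_{v_t}\|_q\le C(1+\log(n/t))$, and $a_{v_t}-\log(n/t)\to0$ in probability, uniformly in $t\ge\varepsilon n$. So Lemma~\ref{lem:local} applies to the ages.

Let $A_s=\{v:a_v>s\}$. By Lemma~\ref{lem:post}, the law $\pi$ of the ages given $G_n$ has density proportional to $\exp(-\int_0^\infty\Psi(A_s)\,ds)$ on the \emph{order cone}, where every node is older than its children. Since $\Psi(A)\approx|A|+X(A)$ for typical $A$, we compare $\pi$ with the law $\pi_0$ on the same cone whose density is proportional to
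\[
\exp\Bigl(-\int_0^\infty\bigl(|A_s|+X(A_s)-X(\emptyset)\bigr)\,ds\Bigr).
\]
Write $d\pi/d\pi_0=e^{-Q}$. The symbols $\E_\pi$ and $\E_0$ denote expectation under these laws, for fixed $G_n$.

For a sequence $h$, let
\[
\zeta_v(h)=h_0+\sum_{i=1}^m(h_{k_i+1}-h_{k_i})
\]
be the change in $S_h$ caused by the arrival of $v$. Here $k_1,\dots,k_m$ are the types of its parents just before that moment, as determined by the ages. Put $\zeta_v=\zeta_v(r-m)$. Then $c-1\le\zeta_v\le C$.

We change coordinates by $a_v=g(y_v)$, where $e^{-g}$ is the standard normal survival function. Then $0<g''<1$, and $g'(y)\le1+y_+\le C\sqrt{1+g(y)}$. Gradients are taken in $y$, and $\|F\|$ denotes the essential supremum of $|\nabla F|_\infty$. In these coordinates $\pi_0$ has density proportional to $e^{-U}$ on the order cone in $\R^n$, where
\begin{equation}\label{eq:U}
U(y)=\sum_v\Bigl(\frac{y_v^2}2+(c-1)g(y_v)\Bigr)+\sum_w\Lambda_w(y),\qquad
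\Lambda_w(y)=\sum_{j\ge1}(r_j-r_{j-1})\,g(y_{w,j}).
\end{equation}
Here $y_{w,1}\ge y_{w,2}\ge\cdots$ are the coordinates of the children of $w$. For $w$ in the seed, the indices of $r$ are raised by one. Formula \eqref{eq:U} defines $U$ on all of $\R^n$. Because $r$ is concave and non-decreasing, each $\Lambda_w$ is convex, non-decreasing and submodular.

\begin{lemma}\label{lem:Q}
For $v=v_t$,
\[
\frac{\partial Q}{\partial a_v}=\kappa\,\zeta_v\frac{X(t)}t+R_t,\qquad\|R_t\|_q\le Ct^{-9/10}.
\]
Consequently $\bigl\||\nabla Q|_1\bigr\|_2\le C\sqrt n$ and $\E|\nabla Q|^2\le C\log^2n$.
\end{lemma}

\begin{proof}
The derivative equals $\Psi(A[t])-\Psi(A[t-1])-1-\zeta_v$. The arrival of $v$ raises $S$ by $m+\zeta_v$, and raises $e_m$ by $(m+\zeta_v)e_{m-1}+O(\epsilon_tt^{m-1})$. With $x=X(t)/(mt)$, which is bounded, we get
\begin{align*}
\Psi(A[t])-\Psi(A[t-1])&=(1+x)^{m-1}(m+\zeta_v)-(m-1)(1+x)^m+O(\epsilon_t)\\
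&=1+\zeta_v+(m-1)x\zeta_v+O(x^2+\epsilon_t).
\end{align*}
Now use Lemma~\ref{lem:deg}, multiply by $g'(y_v)$, and sum over $t$.
\end{proof}

\subsection{Correlation inequalities}

Fix $\eta\ge1$ and let $Y=y+\eta^{-1/2}\mathcal N$, with $\mathcal N$ an independent standard normal vector. We shall let $n\to\infty$ first and $\eta\to\infty$ afterwards.

\begin{lemma}\label{lem:corr}
Let $(\nu,c')$ be $(\pi_0,c)$ or $(\pi_0(\cdot\mid Y),c+\eta)$, where $\nu$ may in addition be conditioned on some coordinates.
\begin{enumerate}
\item[(a)] Increasing functions are non-negatively correlated under $\nu$. Their conditional expectations given a set of coordinates are again increasing.
\item[(b)] For Lipschitz $F$ and $H$, $|\Cov_\nu(F,H)|\le\|F\|\,\E_\nu|\nabla H|_1/c'$.
\item[(c)] $\nu$ is $c'$-strongly log-concave.
\end{enumerate}
\end{lemma}

\begin{proof}
The potential is submodular and the order cone is a lattice, so (a) is the FKG inequality in the form of \cite{KR}.

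The function $\sum_v\partial_vU=\sum_v(y_v+\zeta_vg'(y_v))$ is continuous across ties. Its partial derivatives $1+\zeta_vg''(y_v)$ lie in $[c,C]$. Replace each constraint $y_u\le y_v$ by a penalty $K(y_u-y_v)_+$, and mollify the potential. The Hessian $\mathsf H$ of the result has non-positive off-diagonal entries, by submodularity. Its row sums are at least $c'$, as the penalties are invariant under a common shift of all coordinates. Both properties pass to principal submatrices. The corresponding measures converge to $\nu$ in total variation and in moments as $K\to\infty$ and the mollifier shrinks. So it suffices to treat them.

Diagonal dominance gives (c). Let $y_t$ be the Langevin diffusion of the smooth measure, and let $\mathsf J_t$ solve $\dot{\mathsf J}_t=-\mathsf H(y_t)\mathsf J_t$, starting from the identity matrix. Differentiating the semigroup gives
\begin{equation}\label{eq:HS}
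\Cov(F,H)=\int_0^\infty\E\bigl\langle\mathsf J_t^T\nabla F(y_t),\nabla H(y_0)\bigr\rangle\,dt .
\end{equation}
The matrix $\mathsf J_t$ is non-negative, with row and column sums at most $e^{-c't}$. This proves (b).
\end{proof}

By truncation, (b) extends to locally Lipschitz $H$ with $H$ and $FH$ integrable. From (a) we get Newman's inequality \cite{Newman}: if $F^*\pm F$ and $H^*\pm H$ are increasing, then $|\Cov(F,H)|\le\Cov(F^*,H^*)$. Strong log-concavity implies Gaussian concentration, the Poincar\'e inequality $\Var_\nu F\le\E_\nu|\nabla F|^2/c'$, and
\begin{equation}\label{eq:T2}
W_2(\nu',\nu)^2\le\frac2{c'}\operatorname{KL}(\nu'\mid\nu)\le\frac1{c'^2}\E_{\nu'}\Bigl|\nabla\log\frac{d\nu'}{d\nu}\Bigr|^2 ,
\end{equation}
where $W_2$ is the quadratic Wasserstein distance; see \cite{BGL}. In particular, $Y\mapsto\pi_0(\cdot\mid Y)$ is $1$-Lipschitz for $W_2$.

We call a random vector \emph{typical} if it can be coupled, given $G_n$, with the $\pi_0$-version of $Y$ at expected squared distance $o(n)$. By \eqref{eq:T2} and Lemma~\ref{lem:Q}, $\E W_2(\pi,\pi_0)^2=o(n)$. So the true ages plus noise are typical.

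\subsection{The Stein field}

Write $\bar F(Y)=\E_0[F\mid Y]$, $\bar y(Y)=\E_0[y\mid Y]$ and $\sC(Y)=\eta\Cov_0(y\mid Y)$. Then $\partial_v\bar F=\eta\Cov_0(F,y_v\mid Y)$. By Lemma~\ref{lem:corr},
\begin{equation}\label{eq:contract}
\|\bar F\|\le\|F\|,\qquad|\nabla\bar H|_1\le\E_0\bigl[|\nabla H|_1\bigm|Y\bigr],
\end{equation}
and $\sC$ is symmetric and non-negative, with row sums at most $\rho=\eta/(\eta+c)$.

The law of $Y$ under $\pi_0$ has a smooth density, with Langevin diffusion
\begin{equation}\label{eq:sde}
dY_t=\eta(\bar y(Y_t)-Y_t)\,dt+\sqrt2\,dB_t .
\end{equation}
Two solutions driven by the same noise do not move apart, so $Y_t$ is typical if $Y_0$ is. The Hessian of the potential is $\eta(\mathrm{Id}-\sC)$. Expanding $\mathsf J_t$ in powers of $\sC$ in \eqref{eq:HS} gives, for functions $H$ of $Y$,
\begin{equation}\label{eq:stein}
\E_0[(\bar F-\E_0F)H]=\E_0\langle\xi_F,\nabla H\rangle,
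\end{equation}
where
\begin{equation}\label{eq:xi}
\xi_F(Y_0)=\frac1\eta\sum_{k\ge0}\E\bigl[\sC(Y_{\tau_1})\cdots\sC(Y_{\tau_k})\nabla\bar F(Y_{\tau_{k+1}})\bigm|G_n,Y_0\bigr].
\end{equation}
Here $\tau_1<\tau_2<\cdots$ form an independent Poisson process of rate $\eta$. Summing the geometric series shows that $|\xi_F|_\infty\le2\|F\|/c$, for all $n$ and $\eta$.

Let $\cF$ be the linear span of the functions
\[
F_{b,h}=\int_0^\infty b(s)S_h(A_s)\,ds,
\]
where $b$ is a step function of compact support and $h$ is centred with bounded increments. Since $\partial F_{b,h}/\partial a_v=b(a_v)\zeta_v(h)$, the norm $\|F\|$ is bounded in $n$ for $F\in\cF$. In what follows $\|F\|$ stands for such a deterministic bound.

\begin{proposition}\label{prop:kernel}
There is a deterministic, positive semidefinite bilinear form $\chi$ on $\cF$ such that $n^{-1}\Cov_0(F,F')\to\chi(F,F')$ in probability. Moreover, for typical $Y$,
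\[
\lim_{\eta\to\infty}\limsup_{n\to\infty}\E\Bigl|\frac1n\langle\xi_F,\nabla\bar F'\rangle(Y)-\chi(F,F')\Bigr|=0 .
\]
\end{proposition}

The proof takes the rest of this section. We show that the diffusion \eqref{eq:sde} is determined locally, and that $\sC$ has little mass far from the diagonal.

\subsection{Locality}

\begin{lemma}\label{lem:dyn}
Fix $\eta$ and times $t_1,\dots,t_l$. Let $Y_0$ be typical, and draw $y^i$ from $\pi_0(\cdot\mid Y_{t_i})$, conditionally independently. Then the marking $(Y_{t_i},y^i)_{i\le l}$ is convergent, with the same limit for all typical $Y_0$. Each pair $(Y_{t_i},y^i)$ has the same limit as the true pair $(Y,y)$.
\end{lemma}

\begin{proof}
By the Lipschitz properties noted above, we may start \eqref{eq:sde} in its stationary law. The last assertion then follows from $\E W_2(\pi,\pi_0)^2=o(n)$, and so does the convergence of the marking $Y_0$.

\emph{A smooth approximation.} For non-seed $w$ let $d_w(y)$ be the distance from $y$ to the cone on which $y_w\ge y_u$ for all children $u$ of $w$. Define $U^\varepsilon$ from \eqref{eq:U} by adding $\sum_wd_w^2/(2\varepsilon)$ and replacing each $\Lambda_w$ by its Moreau envelope
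\[
\Lambda^\varepsilon_w(y)=\inf_z\bigl\{\Lambda_w(z)+|z-y|^2/(2\varepsilon)\bigr\}.
\]
The function $U^\varepsilon$ is $c$-strongly convex. Its gradient is $C/\varepsilon$-Lipschitz, since each coordinate occurs in boundedly many terms. We have $U^\varepsilon\le U$ on the order cone, and $U^\varepsilon\ge U-C\varepsilon(n+|y|^2)$ everywhere. Let $\pi^\varepsilon$ have density $e^{-U^\varepsilon}/Z^\varepsilon$ on $\R^n$, and let $Z$ be the integral of $e^{-U}$ over the cone. We claim that
\begin{equation}\label{eq:Z}
n^{-1}\operatorname{KL}(\pi_0\mid\pi^\varepsilon)\le n^{-1}\log(Z^\varepsilon/Z)\longrightarrow0
\end{equation}
in probability as $\varepsilon\to0$, uniformly in $n$.

Integrate by parts under $\pi^\varepsilon$ against the vector field $(y_v^{2j-1})_v$. The gradient of $d_w^2$ is a non-negative combination of vectors $\one_u-\one_w$ with $y_u\ge y_w$, so its contribution is non-negative. For $j=1$ this contribution is $2d_w^2$. Also $0\le\partial_v\Lambda_w^\varepsilon\le Cg'(y_v)$. It follows that $\sum_vy_v^{2j}$ has mean at most $C_jn$, and $\sum_wd_w^2$ has mean at most $C\varepsilon n$. Hence, for fixed $j\ge2$ and a large enough $C_j$, the set
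\[
\Omega=\Bigl\{\sum_vy_v^{2j}\le C_jn,\ \sum_wd_w^2\le C_j\varepsilon n\Bigr\}
\]
has $\pi^\varepsilon$-probability at least $1/2$.

For $y\in\Omega$, let $B$ consist of the non-seed nodes $w$ with $\hgt(w)>H$, $|y_w|>K$ or $d_w>\varepsilon^{1/4}$, together with their non-seed ancestors. A node has at most $(2m)^H$ ancestors of height at most $H$, itself included. Thus
\[
|B|\le\#\{v:\hgt(v)>H\}+C_j(2m)^H(K^{-2j}+\varepsilon^{1/2})\,n.
\]
Take $H$ to be a large multiple of $\log K$, then $j$ large, and let $K\to\infty$ sufficiently slowly as $\varepsilon\to0$. By Lemma~\ref{lem:rare}(i), with probability tending to one, $\sum_v\hgt(v)^4\le Kn$ and $|B|\le nK^{-4}$ for all $y\in\Omega$.

Put $y'_v=y_v+2\varepsilon^{1/4}\hgt(v)$ for $v\notin B$, and take any $y_v'\in2K+\hgt(v)+(0,1)$ for $v\in B$. Then $y'$ lies in the order cone, and
\[
|U(y')-U(y)|\le C\varepsilon^{1/4}HKn+C\sum_{v\in B}\bigl(K^2+\hgt(v)^2+y_v^2\bigr)=n\,o(1),
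\]
by the Cauchy--Schwarz inequality. Here $o(1)$ refers to $\varepsilon\to0$. For fixed $B$ the map $y_{B^c}\mapsto y'_{B^c}$ is a translation. The coordinates $y_B$ range over a ball of radius $C\sqrt n$ in dimension at most $nK^{-4}$, whose volume is at most $e^{n\,o(1)}$. There are $e^{n\,o(1)}$ choices of $B$. Hence $Z^\varepsilon\le2e^{n\,o(1)}Z$. For bounded $n$, $Z^\varepsilon\to Z$ by dominated convergence. This proves \eqref{eq:Z}.

\emph{Conclusion.} By the chain rule for relative entropy, \eqref{eq:T2} and \eqref{eq:Z}, the laws $\pi_0(\cdot\mid Y)$ and $\pi^\varepsilon(\cdot\mid Y)$ are at mean squared $W_2$-distance $n\,o(1)$, for stationary $Y$. Let $Y^\varepsilon_t$ solve \eqref{eq:sde} with the mean $\bar y^\varepsilon$ of $\pi^\varepsilon(\cdot\mid Y)$ in place of $\bar y$, and with the same noise and starting point. As $\bar y^\varepsilon$ is $1$-Lipschitz,
\[
|Y_t-Y^\varepsilon_t|\le\eta\int_0^t|\bar y-\bar y^\varepsilon|(Y_s)\,ds .
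\]
So it suffices to prove convergence for the marking built from $\pi^\varepsilon$, with $\varepsilon$ fixed.

The potential of $\pi^\varepsilon(\cdot\mid Y)$ is strongly convex with a Lipschitz gradient, uniformly in $n$. Its Langevin Euler scheme, started at $Y$, therefore comes within $W_2$-distance $\delta(\sqrt n+|Y|)$ of this law, for a step size and a number of steps that do not depend on $n$ \cite{DM}. The output at a node is a continuous local function of $Y$ and of independent Gaussian marks. Taking expectations approximates $\bar y^\varepsilon$ by a continuous local function in the same sense. A second Euler scheme does the same for $Y_t^\varepsilon$. The closure properties of convergent markings finish the proof.
\end{proof}

Let $O(v)$ denote the collection of coordinates $y_w$ at distance more than $4$ from $v$. For $F\in\cF$, and also for a coordinate function $F$, put
\[
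D_vF=\eta\Cov_0(F,y_v\mid O(v),Y).
\]
This is a local function of $(y,Y)$. It is continuous away from ties and bounded by $\|F\|$. Define
\[
\omega_v(Y)=\eta\Cov_0\Bigl(\E_0[y_v\mid O(v),Y],\ \sum_wy_w\Bigm|Y\Bigr)\in[0,1].
\]
The law of total covariance and Lemma~\ref{lem:corr}(a) give
\begin{equation}\label{eq:near}
\bigl|\partial_v\bar F-\E_0[D_vF\mid Y]\bigr|\le\|F\|\,\omega_v .
\end{equation}
They also show that the matrix $\sC'_{vw}=\E_0[D_vy_w\mid Y]$ satisfies $0\le\sC'\le\sC$ entrywise, and that row $v$ of $\sC-\sC'$ sums to $\omega_v$.

\begin{lemma}\label{lem:far}
For typical $Y$, $\limsup_nn^{-1}\E\sum_v\omega_v(Y)\le C\eta^{-11/10}$.
\end{lemma}

\begin{proof}
We may assume that $\eta$ is large. Let $\delta=\eta^{-2/5}$ and $D=\eta^{1/100}$. Link two related nodes if their $Y$-coordinates differ by at most $2\delta$, and let $\cC$ be the resulting cluster of $v$. Call $v$ \emph{good} if $|\cC|\le3$, $|Y_v|\le D$, and all degrees within distance $6$ of $v$ are at most $D$. Let $\mathcal E_v$ be the event that $|y_u-Y_u|>\delta/2$ for some $u$ within distance $6$. We first show that, for good $v$,
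\begin{equation}\label{eq:good}
\omega_v\le C\eta\,\pi_0(\mathcal E_v\mid Y)^{1/2}.
\end{equation}

For this step all expectations are under $\pi_0(\cdot\mid Y)$. We may assume that $\mathcal E_v$ has probability at most $1/2$. Then $\|y_u-Y_u\|_4\le C$ for $u\in\cC$, by Gaussian concentration. Let
\[
W=\sum_u\bigl(\eta(y_u-Y_u)+\partial_uU\bigr),
\]
and let $W_\cC$ be the same sum over $u\in\cC$. The function $W$ is Lipschitz, with partial derivatives in $[\eta,\eta+C]$. The cone is invariant under a common shift, so partial integration gives $\Cov(y_v,W)=1$. By Lemma~\ref{lem:corr}(a), and since $\cC$ lies within distance $4$ of $v$,
\begin{equation}\label{eq:ward}
\omega_v\le1-\E\Cov(y_v,W\mid O(v))\le1-\E\Cov(y_v,W\mid y_{\cC^c}).
\end{equation}

Let $\partial\cC$ be the set of nodes outside $\cC$ that are related to a node of $\cC$. Let $\vartheta$ be a product over $u\in\cC\cup\partial\cC$ of piecewise linear cutoffs, equal to $1$ for $|y_u-Y_u|\le\delta/2$ and to $0$ for $|y_u-Y_u|\ge\delta$. Where $\vartheta>0$, related nodes of $\cC$ and $\partial\cC$ are strictly ordered as in $Y$. Therefore we can integrate by parts in the direction $\one_\cC$ without boundary terms. With $z=y_v-\E[y_v\mid y_{\cC^c}]$, this gives
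\[
\E[z\vartheta W_\cC]=\E\vartheta+\E\Bigl[z\sum_{u\in\cC}\partial_u\vartheta\Bigr].
\]

Let $\mathcal O$ be the event that $|y_u-Y_u|<\delta$ on $\partial\cC$. Where $\vartheta>0$, the difference $W-W_\cC$ is a function of $y_{\cC^c}$. On $\mathcal O$, subtract this function from $W$ and call the result $\tilde W$. By the Lipschitz property, $|\tilde W|\le C\eta(1+\sum_{u\in\cC}|y_u-Y_u|)$. The conditional covariance in \eqref{eq:ward} is non-negative, so its mean is at least
\[
\E[\one_{\mathcal O}z\tilde W]=\E[z\vartheta W_\cC]+\E[\one_{\mathcal O}(1-\vartheta)z\tilde W].
\]
Both $1-\vartheta$ and $\partial_u\vartheta$ vanish off $\mathcal E_v$, and $|\partial_u\vartheta|\le2/\delta$. H\"older's inequality yields \eqref{eq:good}.

It remains to average over $v$. By the last assertion of Lemma~\ref{lem:dyn}, we may compute limiting frequencies with the true pair $(Y,y)$. The fraction of nodes within distance $6$ of a node of degree above $D$ is at most $CD^5n^{-1}\sum_w\deg(w)\one\{\deg(w)>D\}$, as we see by considering the nearest such node. This decays faster than any power of $\eta$, by Lemma~\ref{lem:deg}. So do the frequency of $|Y_v|>D$ and, as $\eta\delta^2=\eta^{1/5}$, that of $\mathcal E_v$.

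Outside these events, $|\cC|\ge4$ forces four nodes, connected under the relation, to have ages within $CD\delta$ of $a_v$. By Lemma~\ref{lem:rare}(ii) this has limiting frequency at most $CD^9\delta^3\le C\eta^{-11/10}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
Insert \eqref{eq:xi} in $n^{-1}\langle\xi_F,\nabla\bar F'\rangle$. Replace each $\sC$ by $\sC'$, and the two gradients by their approximations in \eqref{eq:near}, one factor at a time. Rows and columns of $\sC$ and $\sC'$ sum to at most $\rho$. By Lemma~\ref{lem:far}, the expected error is asymptotically at most
\[
\frac C\eta\sum_{k\ge0}(k+2)\rho^{k-1}\eta^{-11/10}\le C\eta^{-1/10}.
\]
Fix $k$ and the Poisson times. The modified term is the conditional expectation, given $G_n$ and $Y_0$, of an average over the nodes of a local function of the marking in Lemma~\ref{lem:dyn}. This function is bounded and almost surely continuous in the limit. So the term converges in $L^1$ to a constant. By dominated convergence the modified series converges to a constant $\chi_\eta$, which is the same for all typical $Y$.

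Now take $Y$ stationary. By \eqref{eq:stein} and the Poincar\'e inequality for $\pi_0(\cdot\mid Y)$,
\[
\E_0\langle\xi_F,\nabla\bar F'\rangle=\Cov_0(\bar F,\bar F')=\Cov_0(F,F')+O(n/\eta).
\]
As $\Cov_0(F,F')$ does not involve $\eta$, the constants $\chi_\eta$ converge to a limit $\chi(F,F')$, and both assertions follow.
\end{proof}

\section{Normality of the unobserved score}
\label{sec:clt}

We now pass from $\pi_0$ to $\pi$. The factor $e^{-Q}$ adds to the Stein identity for $F$ a term that is linear in $X$. We first show that $F$ can be adjusted so as to cancel it.

Write $X_b=F_{b,r-m}$ and $\|b\|_*=\int_0^\infty|b(s)|e^{-s/2}\,ds$. The gap between the ages of $v_t$ and $v_{t+1}$ is $E_t/\Psi(A[t])$. Hence Lemma~\ref{lem:deg} gives $\|F_{b,h}\|_2=O(\sqrt n)$ and
\begin{equation}\label{eq:disc}
F_{b,h}=\sum_{t=1}^nb\Bigl(\log\frac nt\Bigr)\frac{S_h(t)}t+o_P(\sqrt n).
\end{equation}
The sum on the right has $L^1$-norm at most $(C_h\|b\|_*+o(1))\sqrt n$.

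\begin{lemma}\label{lem:K}
Fix $0<\gamma<\min(c,1/2)$. For $F\in\cF$ there is a function $K_F$, with $|K_F(s)|\le C_Fe^{\gamma s}$, such that
\[
\kappa\,\chi(F,X_b)=\int_0^\infty K_F(s)b(s)e^{-s}\,ds
\]
for all step functions $b$. For every $\varepsilon>0$ there is a step function $b$ with $\|b+K_{F+X_b}\|_*\le\varepsilon$.
\end{lemma}

\begin{proof}
We work in the coordinates $a$. With $w(s)=e^{\gamma s}-1$, the vector field $(w(a_v))_v$ is tangent to the boundary of the cone. Let
\[
W=\sum_v\bigl((1+\zeta_v)w(a_v)-w'(a_v)\bigr).
\]
This function is continuous, and $\partial W/\partial a_v\ge\gamma(c-\gamma)e^{\gamma a_v}$. For $H=\sum_v\int_0^{a_v}|b|$, partial integration gives $\Cov_0(W,H)=\E_0\sum_vw(a_v)|b(a_v)|$. Suppose that $|\partial F/\partial a_v|\le e^{\gamma a_v}$. Newman's inequality and Lemma~\ref{lem:local} then yield
\[
|\chi(F,X_b)|\le C\int_0^\infty|b(s)|e^{(\gamma-1)s}\,ds .
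\]
The first assertion follows by duality, with $C_F\le C\sup e^{-\gamma a_v}|\partial F/\partial a_v|$.

Let $\nu(ds)=e^{(2\gamma-1)s}ds$, a finite measure. Consider the operator $T$ that maps $e^{-\gamma s}b$ to $e^{-\gamma s}K_{X_b}$. It is symmetric and positive semidefinite in $L^2(\nu)$, and we have just shown that it is bounded in the supremum norm. By duality and interpolation it extends to a bounded operator on every $L^q(\nu)$. For large $R$ the operator $\mathrm{Id}-(\mathrm{Id}+T)/R$ has norm less than $1$ on $L^2(\nu)$. By the Riesz--Thorin theorem it also has norm less than $1$ on $L^q(\nu)$, for some $q>2$. So $\mathrm{Id}+T$ is invertible there.

We can therefore choose a step function $b$ for which $e^{-\gamma s}(b+K_{X_b}+K_F)$ is as small as we like in $L^q(\nu)$. Since $q>2$, H\"older's inequality gives $\|u\|_*\le C\|e^{-\gamma s}u\|_{L^q(\nu)}$ for every function $u$.
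\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
\emph{Approximation.} Let $\varepsilon>0$. By Lemma~\ref{lem:deg} there are a centred, eventually constant sequence $h'$ and a number $L$ such that
\[
\limsup_nn^{-1/2}\,\E\Bigl|M_n(h)-\sum_{ne^{-L}\le t\le n}S_{h'}(t)/t\Bigr|\le\varepsilon .
\]
We choose them so that $h'\to h$ pointwise and $L\to\infty$ as $\varepsilon\to0$. By Lemma~\ref{lem:K} there is a step function $b$ such that $F=F_{\one_{[0,L]},h'}+X_b$ satisfies $\|b+K_F\|_*\le\varepsilon$.

With $F$ now fixed, divide a long interval $[0,L']$ into intervals $I_1,\dots,I_l$ of small length $\delta$, with left endpoints $x_j$. Put $F_0=F$ and $F_j=X_{\one_{I_j}}$ for $j\ge1$. Define
\[
Z_j=\frac{F_j}{\sqrt n},\qquad\chi_j=\chi(F,F_j),\qquad q(z)=\frac\kappa{2\delta}\sum_{j=1}^le^{x_j}z_j^2,
\]
and
\begin{equation}\label{eq:sigma}
T=Z_0+\sum_{j=1}^l\chi_j\,\partial_jq(Z)=\frac{F+X_{b'}}{\sqrt n},\qquad
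\sigma^2=\chi(F,F)+\frac\kappa\delta\sum_{j=1}^le^{x_j}\chi_j^2 .
\end{equation}
Here $b'=\kappa e^{x_j}\chi_j/\delta$ on $I_j$. As $\delta\to0$ and $L'\to\infty$, we have $\|b'-K_F\|_*\to0$. We take them such that $\|b+b'\|_*\le2\varepsilon$. Then, by \eqref{eq:disc} and the $L^2$-bounds,
\begin{equation}\label{eq:TM}
\limsup_n\E|T-M_n(h)/\sqrt n|\le C\varepsilon .
\end{equation}

The gradient of $q(Z)$ approximates that of $Q$. Indeed, for $a_v\in I_j$,
\[
\frac{\partial q(Z)}{\partial a_v}=\kappa\,\zeta_v\,\frac{e^{x_j}}{n\delta}\int_{I_j}X(A_s)\,ds .
\]
Compare this with Lemma~\ref{lem:Q}, using \eqref{eq:disc} and the bound on increments in Lemma~\ref{lem:deg}. Apart from a total error $o_P(\sqrt n)$, the node $v_t$ contributes $O(\sqrt{\delta/t})$ in mean to the difference if $t\ge ne^{-L'}$, and $O(t^{-1/2})$ otherwise. Passing to the coordinates $y$ costs a factor $C\sqrt{1+\log(n/t)}$. Both $|\nabla Q|_1$ and $|\nabla q(Z)|_1$ are $O(\sqrt n)$ in $L^2$, so
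\begin{equation}\label{eq:Qq}
\limsup_nn^{-1/2}\,\E|\nabla Q-\nabla q(Z)|_1\le C\bigl(\sqrt\delta+e^{-L'/3}\bigr).
\end{equation}
We also require that the right side be at most $\varepsilon/(1+\|F\|)$.

\emph{A Stein identity under $\pi$.} Put $\bar Z_j=\bar F_j(Y)/\sqrt n$ and $\mu_n=\E_0Z_0$. By Lemma~\ref{lem:corr}(b) with $H=e^{-Q}$,
\[
|\E_\pi F-\E_0F|\le\|F\|\,\E_\pi|\nabla Q|_1/c,
\]
so $\mu_n$ is bounded in $L^2$. Apply the same inequality conditionally on $Y$ to $|F_j-\bar F_j(Y)|$, and use the Poincar\'e inequality. This gives
\begin{equation}\label{eq:ZZ}
\E\,\E_\pi|Z_j-\bar Z_j|\le C\|F_j\|\,\eta^{-1/2}.
\end{equation}

Let $\phi$ be smooth with compact support in $\R^{l+1}$, and put $\tilde\phi=e^{-q}\phi$. Let $\vartheta$ be a smooth, compactly supported cutoff that equals $1$ on a neighbourhood of the support of $\phi$. Set $H(y)=e^{-Q+q(Z)}\vartheta(Z)$. Apply \eqref{eq:stein} to the function $\bar H\tilde\phi(\bar Z)$. Using \eqref{eq:contract} and $|\xi_F|_\infty\le2\|F\|/c$, we obtain
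\begin{multline*}
\Bigl|\E_\pi\Bigl[e^{q(Z)}\vartheta(Z)\Bigl((\bar Z_0-\mu_n)\tilde\phi(\bar Z)-\sum_{j=0}^l\frac{\langle\xi_F,\nabla\bar F_j\rangle}n\,\partial_j\tilde\phi(\bar Z)\Bigr)\Bigr]\Bigr|\\
\le\frac{2\|F\|}{c\sqrt n}\,\E_\pi\Bigl[|\tilde\phi(\bar Z)|\,e^{q(Z)}\bigl(\vartheta(Z)|\nabla Q-\nabla q(Z)|_1+|\nabla\vartheta(Z)|_1\bigr)\Bigr].
\end{multline*}
Take expectations over $G_n$, let $n\to\infty$, and then let $\eta\to\infty$. By \eqref{eq:ZZ} we may replace $\bar Z$ by $Z$. The term with $\nabla\vartheta(Z)$ then disappears: its $\ell^1$-norm is $O(\sqrt n)$, and it vanishes near the support of $\phi$. Since $Y$ is typical under $\pi$, Proposition~\ref{prop:kernel} replaces the normalized inner products by $\chi_j$. With \eqref{eq:Qq} we arrive at
\[
\limsup_n\E\Bigl|\E_\pi\Bigl[(T-\mu_n)\phi(Z)-\sum_{j=0}^l\chi_j\,\partial_j\phi(Z)\Bigr]\Bigr|\le C\varepsilon\sup|\phi| .
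\]

\emph{Normality.} As $Z$ and $\mu_n$ are bounded in $L^2$, the last inequality extends to bounded $\phi$ with bounded gradient. Take $\phi(Z)=e^{iuT}$, for which $\sum_j\chi_j\partial_j\phi=iu\sigma^2\phi$. Thus $\varphi_n(u)=\E_\pi e^{iu(T-\mu_n)}$ satisfies $\limsup_n\E|\varphi_n'(u)+\sigma^2u\varphi_n(u)|\le C\varepsilon$. Integrating this relation and using \eqref{eq:TM} gives
\[
\limsup_n\E\Bigl|\E\bigl[e^{iuM_n(h)/\sqrt n}\bigm|G_n\bigr]-e^{iu\mu_n-\sigma^2u^2/2}\Bigr|\le C\varepsilon|u| ,
\]
with $C$ independent of $\varepsilon$.

Compare absolute values for two choices of $\varepsilon$. This shows that $e^{-\sigma^2u^2/2}$ converges locally uniformly in $u$ as $\varepsilon\to0$, so $\sigma^2$ tends to a finite limit $V(h)$. A diagonal argument gives conditional convergence to $N(0,V(h))$ around some $G_n$-measurable centring. Since $M_n(h)/\sqrt n$ is bounded in $L^2$, this centring differs from the conditional mean by $o_P(1)$.

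\emph{Degeneracy.} A centred affine $h$ is a multiple of $k-m$. Then $S_h(t)$ is constant, and $V(h)=0$. Conversely, suppose that $V(h)=0$. By \eqref{eq:sigma}, $\chi(F,F)\to0$ and $\int b'^2e^{-s}\,ds\le\kappa\sigma^2\to0$. Hence $b\to0$ locally in $L^1$.

Consider a set of pairwise unrelated nodes. Given all other ages, their ages are independent under $\pi_0$, and $F$ is additive in them. Choose the set at random, by keeping each node that precedes all its $R_v$ relatives in a uniform ordering. This gives
\[
\Var_0F\ge\sum_v\frac{\E_0\Var_0(F\mid a_w,\ w\ne v)}{1+R_v}.
\]
Divide by $n$ and pass to the local limit. Then let $\varepsilon\to0$, so that $\partial F/\partial a_v\to\zeta_v(h)$ locally in $L^1$ as a function of $a_v$. By Fatou's lemma, $\zeta_v(h)=0$ almost surely at the root of the limit. By Lemma~\ref{lem:local}, for each $k$ all parents of the root had type $k$ with positive probability. Thus $h_0+m(h_{k+1}-h_k)=0$ for every $k$, and $h$ is affine.
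\end{proof}

\section{Efficiency of the Maximum Likelihood Estimator}
\label{sec:eff}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) In the likelihood of the history, step $t+1$ contributes the logarithm
\[
\sum_i\log f_\theta(m+k_i)-\log e_m^\theta(A[t]),
\]
where $k_i$ are the types of the chosen parents and $e_m^\theta$ is computed from the weights $f_\theta$. Its gradient at $\theta_0$ is $\sum_is_{k_i}$ minus its conditional mean. Its Hessian is a martingale difference minus the conditional covariance of that sum. By Lemma~\ref{lem:deg} these variables have bounded moments. The $k_i$ are asymptotically independent with law $(r_kp_k/m)$, so the conditional covariance tends to $J$ in $L^1$. Third derivatives are bounded by a power of $\log n$.

Let $\Delta_n^*$ be the score of the history, divided by $\sqrt n$. By the martingale central limit theorem $\Delta_n^*\xrightarrow{d}N(0,J)$, and the likelihood ratio of the history is
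\begin{equation}\label{eq:hist}
\exp\bigl(u_n^T\Delta_n^*-\tfrac12u_n^TJu_n+o_P(1)\bigr).
\end{equation}
By \eqref{eq:hit} and Lemma~\ref{lem:deg}, the conditional means above add up to $M_n(rs)+o(\sqrt n)$ in $L^1$. This justifies \eqref{eq:score}.

We have $\Delta_n=\E[\Delta_n^*\mid G_n]$. Apply Theorem~\ref{thm:clt} to $h_k=r_ku^Ts_k$, for every $u$. By the Cram\'er--Wold device, the conditional law of $\Delta_n^*-\Delta_n$ tends in probability to $N(0,V)$, for a deterministic matrix $V$. Characteristic functions now show that $\Delta_n\xrightarrow{d}N(0,I)$, with $I=J-V$. Second moments converge because fourth moments are bounded.

The variables \eqref{eq:hist} have mean one, and so do their limits in distribution. Hence they are uniformly integrable. Their conditional expectation given $G_n$, which is the likelihood ratio of the snapshot, therefore equals
\[
\exp\bigl(u_n^T\Delta_n+\tfrac12u_n^TVu_n-\tfrac12u_n^TJu_n\bigr)+o_P(1).
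\]

(ii) By Theorem~\ref{thm:clt}, $u^TVu=0$ exactly when $r_ku^Ts_k$ is a multiple of $k-m$. This is the stated condition.

Suppose that $u^TJu>0$. Then some ratio $f_\theta(m+k)/f_\theta(m)$ has a non-zero derivative in the direction $u$. This ratio is a smooth function of $p_0,\dots,p_k$. By Lemma~\ref{lem:deg} it can be estimated at rate $\sqrt n$, uniformly in $\theta$. So for large $R$ the snapshot distinguishes $\theta_0$ from $\theta_0+Ru/\sqrt n$ with small error probabilities. By (i) this is impossible if $u^TIu=0$.

(iii) We follow the method of \cite{IH}. Let $\ell_n(u)=L_n(\theta_0+u/\sqrt n)/L_n(\theta_0)$ and fix $q>\max(d,2)$. By Jensen's and Burkholder's inequalities, the $q$th moment of the normalized score is bounded uniformly in $\theta$. Hence
\begin{equation}\label{eq:sob}
\sup_{n,u}\E|\nabla\ell_n^{1/q}(u)|^q<\infty .
\end{equation}
By Morrey's inequality the processes $\ell_n^{1/q}$ are tight in the topology of uniform convergence on compact sets. So the expansion in (i) is uniform on compact sets.

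By identifiability, the nonsingularity of $J$ and compactness, there is a $K$ such that $|\theta-\theta_0|\le C\max_{k\le K}|p_k(\theta)-p_k(\theta_0)|$ on $\Theta$. Tests based on $N_0(n),\dots,N_K(n)$ therefore have errors $O(|u|^{-N})$ for every $N$, by Lemma~\ref{lem:deg}. This means that $\E(\ell_n(u)\wedge1)\le C_N|u|^{-N}$.

Apply the Gagliardo--Nirenberg inequality $\sup|w|^q\le C\|w\|_{L^q}^{q-d}\|w\|_{W^{1,q}}^d$ to $w=\ell_n^{1/q}\wedge1$ on a unit cube at distance $R$ from the origin. With \eqref{eq:sob} and H\"older's inequality, the probability that $\ell_n$ reaches $1$ on this cube is at most $C_NR^{-N(1-d/q)}$. Summing over a covering of $\sqrt n(\Theta-\theta_0)$ by such cubes shows that $\sqrt n(\hat\theta_n-\theta_0)$ is tight. By (ii), $I$ is nonsingular. Maximizing the quadratic expansion gives both assertions.
\end{proof}

\section{Discussion and open problems}

Under (A1)--(A3), a single snapshot of a nonlinear \pa\ graph is a locally asymptotically normal experiment. Its information is that of the history, less the posterior variance of one additive functional of the arrival times. Several questions remain.

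\paragraph{Many edges per node.} For $m\ge3$ we have not removed (A2). This condition says that making any single node older lowers the density of $\pi_0$, and it is the source of the constant $c$ in Lemma~\ref{lem:corr}. Without (A2) this remains true on average over the nodes. We expect the theorem to hold in that case too, but a proof would need an averaged form of the correlation inequalities.

\paragraph{Non-concave functions.} Concavity gives both the convexity and the submodularity of the terms $\Lambda_w$. For other functions the posterior may have several phases. Can local asymptotic normality then fail?

\paragraph{Computation.} We have not considered the cost of maximizing $L_n$. The locality in Proposition~\ref{prop:kernel} suggests that an efficient estimator can be computed from neighbourhoods of slowly growing radius. It would be useful to construct one, and to evaluate the ratio $I/J$ for the family $j^\beta$.

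\end{document}
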